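# EXACT OPTIMAL POLICIES FOR CONSTRAINED MARKOV DECISION PROCESSES WITH SEVERAL DISCOUNT FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies finite Markov Decision Processes with rational data in which the objective and $M$ constrained criteria are sums of discounted rewards with different positive discount factors. Optimization is over all policies. A feasible problem is known to have an optimal policy that is deterministic and stationary from some epoch on. We (i) bound this epoch, (ii) give an algorithm that computes an exactly optimal policy, and (iii) prove that exponential dependence on $M$ is unavoidable in both results. For fixed discount factors and input length $L$, the running time is $L^{O(M+1)}$. If a common denominator of the transition probabilities is also fixed, it is $(M+2)^{O(M+1)}L^{O(1)}$. For any two distinct rational discount factors, even the first action of an optimal policy takes time $L^{\Omega(M)}$ to find in the worst case. This lower bound uses no unproved hypothesis.

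*AMS subject classification.* Primary: 90C40. Secondary: 90C60, 68Q17.

*Key words.* Markov decision process, constraint, weighted discounted criterion, exact algorithm, turnpike.

**1. Introduction.** A constrained Markov Decision Process (MDP) with one discount factor reduces to a Linear Program (LP), which yields an optimal stationary policy; see Kallenberg (1983). This reduction fails for weighted discounted criteria, that is, for sums of discounted rewards with different discount factors. Feinberg (2000) considered the best stationary and the best deterministic policies for such problems and showed that finding either contains the Hamiltonian Cycle Problem. So simple policies are hard to optimize, and in general they are not optimal.

This leaves the question of how to compute a policy that is optimal. Feinberg (2000) also notes that applications tend to have far fewer constraints than states. One would therefore like an algorithm that is efficient when the number of constraints is small.

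We recall the closest earlier work. For problems without constraints, Feinberg and Shwartz (1994) constructed an optimal Markov policy that is deterministic from some epoch on. Bahmani et al. (2026) showed that such a policy can be computed in polynomial time if the discount factors are not too close to each other. For feasible constrained problems, Feinberg and Shwartz (1995) proved that some optimal randomized Markov policy is deterministic from an epoch $T$ on. Their proof gives no bound on $T$, and their algorithm is approximate. Feinberg and Shwartz (1999) gave an exact algorithm for one discounted objective and one constraint with another discount factor. Chatterjee, Forejt and Wojtczak (2013) proved that one can decide whether given levels are achievable when each criterion has its own discount factor.

A test of given levels approximates the optimal value by bisection. It does not bound the length of this value or the epoch $T$, and it does not identify the policy to be used after $T$. This paper supplies all three.

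Let $N$ be the number of states, $M$ the number of constrained criteria, and $L$ the input length. Let $b$ be the bit length of the rewards and constraint coefficients, scaled to integers. Let $\ell$ be the bit length of a common denominator of the transition probabilities and discount factors. Let $\theta$, defined in Section 2, measure how close the discount factors are to each other and to 1. Put $\Gamma=2(M+1)\theta\ell$. For rational data and positive discount factors we prove the following.

(i) A feasible problem has an optimal policy that is deterministic from an epoch $T\le\Gamma^{O(M+1)}(N+b)$ on (Theorem 4.3). This bound is linear in the number of states and independent of the number of actions.

(ii) Such a policy can be computed exactly in time $\Gamma^{O(M+1)}L^{O(1)}$ (Theorem 4.4).

(iii) For any two fixed distinct discount factors, the exponents in (i) and (ii) must grow linearly with $M$. For each integer $c\ge2$, the first action of an optimal policy for problems with $2c+3$ constraints cannot be found in time $O(L^c)$. This is so even if the constraints are strictly feasible, all of them use the larger discount factor, and only the objective uses the smaller one (Theorems 5.2 and 5.4).

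In the examples for (iii), a feasible policy is trivial to find. The difficulty lies entirely in optimization.

The set of performance vectors need not be a polytope, so the usual bounds on solutions of LPs do not apply. However, its support function is piecewise linear away from finitely many rational hyperplanes. The main new step, Lemma 3.3, bounds the size of a minimizer of such a function. Its proof uses two recursive calls whose dimensions add up to less than the original dimension. This keeps the exponent linear in $M$.

Section 2 describes the model. Section 3 bounds Lagrange multipliers. Section 4 proves (i) and (ii), and Section 5 proves (iii).

**2. Constrained Weighted Discounted MDPs.** The state space is $I=\{1,\dots,N\}$, the action sets $A(i)$ are finite, the transition probabilities are $p_{i,j}(a)$, and the initial state is 1. The state and action at epoch $n=0,1,\dots$ are $i_n$ and $a_n$. A policy may randomize and may use the whole history. It is *randomized Markov* if the distribution of $a_n$ depends only on $n$ and $i_n$, and *Markov* if, in addition, it does not randomize. A *deterministic* policy is a map $\phi$ with $a_n=\phi(i_n)$.

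Let $1>\beta_1>\dots>\beta_K>0$ be discount factors and let $d=M+1$. For each $k$ there are reward vectors $r_k(i,a)\in\mathbb R^d$, with coordinates numbered $0,\dots,M$. The performance vector of a policy $\pi$ is

$$W(\pi)=(W_0(\pi),\dots,W_M(\pi))=E^\pi\sum_{n=0}^\infty\sum_{k=1}^K\beta_k^n\,r_k(i_n,a_n).$$

For a polyhedron $P\subseteq\mathbb R^M$ we study the problem

$$\max W_0(\pi) \tag{2.1}$$

$$\text{subject to}\qquad (W_1(\pi),\dots,W_M(\pi))\in P. \tag{2.2}$$

The usual constraints are $W_m(\pi)\ge R_m$, $m=1,\dots,M$, but $P$ may be given by any number of inequalities.

All data are rational. After scaling, the rewards and the coefficients and right-hand sides of these inequalities are integers. Let $b\ge1$ be the least integer such that their absolute values are at most $2^b$. Let $q$ be the least common denominator of all $p_{i,j}(a)$ and $\beta_k$, and let $\ell=\lceil\log_2q\rceil$. With $\beta_0=1$, let $\theta$ be the least positive integer such that

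$$(\beta_k/\beta_{k-1})^\theta\le1/2,\qquad k=1,\dots,K. \tag{2.3}$$

Then $\theta\le q$. Also $K\le\theta\ell$, because $2^{-\ell}\le\beta_K\le2^{-K/\theta}$. We put $\Gamma=2d\theta\ell$ and write $x\preceq y$ if $x\le\Gamma^cy$ for an absolute constant $c$. The symbol $\|\cdot\|$ denotes the maximum norm.

The probabilities $x_n(i,a)$ of the events $\{i_n=i,a_n=a\}$ satisfy

$$\sum_ax_0(j,a)=\mathbf 1\{j=1\},\qquad \sum_ax_{n+1}(j,a)=\sum_{i,a}p_{i,j}(a)x_n(i,a),\qquad x\ge0. \tag{2.4}$$

Every solution of (2.4) comes from the randomized Markov policy that selects actions in proportion to $x_n(i,a)$; see Derman and Strauch (1966). Hence the set of performance vectors is convex and compact. This remains true if some of the $x_n(i,a)$ are required to vanish.

A rational vector has *size* at most $s$ if it can be written with a common denominator so that this denominator and all numerators are at most $2^s$ in absolute value. The size of a linear inequality is the size of the vector formed by its coefficients and right-hand side. Consider a nonempty polyhedron in at most $d+1$ variables, given by finitely many inequalities of size at most $s$. We use two standard consequences of Cramer's rule; see Schrijver (1986, Chapter 10).

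**(LP1)** Its vertices have size $\preceq s$. A linear function that is bounded below on it attains its minimum at a point of size $\preceq s$.

**(LP2)** There is $s'\preceq s$ such that a point violating each inequality by at most $\delta$ lies within distance $2^{s'}\delta$ of the polyhedron.

For a deterministic policy $\phi$, let $V_k^\phi(i)\in\mathbb R^d$ be the expected total $\beta_k$-discounted reward $r_k$ from state $i$. Put

$$g_k^\phi(i,a)=r_k(i,a)+\beta_k\sum_jp_{i,j}(a)V_k^\phi(j)-V_k^\phi(i).$$

After multiplication by $q^2$, the linear equations for $V_k^\phi$ have an integer matrix with absolute row sums at most $2q^2$. So the vectors $V_k^\phi(i)$, $i\in I$, have a common denominator at most $(2q^2)^N$.

On every trajectory, the discounted rewards from epoch $n$ on have total norm at most $Kq2^b\beta_1^n$. We may therefore intersect $P$ with the cube $\|y\|\le Kq2^b$, and we assume that the resulting polytope is nonempty. Fix an integer

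$$s_0\preceq N+b$$

such that $2^{s_0}\ge Kq2^b$, $2^{s_0}\ge(2q^2)^N$, and all $g_k^\phi(i,a)$ and all vertices of $P$ have size at most $s_0$.

A *regime* $\mathcal A$ of *length* $T$ with *tail* $B$ is a family of nonempty sets $A_n(i)\subseteq A(i)$ such that $A_n(i)=B(i)$ for $n\ge T$. A policy *obeys* $\mathcal A$ if $a_n\in A_n(i_n)$ a.s. for all $n$. The *support function* of $\mathcal A$ is

$$h(\lambda)=\max\{\lambda\cdot W(\pi)\mid\pi\text{ obeys }\mathcal A\},\qquad\lambda\in\mathbb R^d.$$

We write $\phi\in B$ if $\phi(i)\in B(i)$ for all $i$, and we put

$$G(B)=\{g_k^\phi(i,a)\mid\phi\in B,\ i\in I,\ a\in B(i),\ k=1,\dots,K\}.$$

Let $D(B)\le d$ be the dimension of the linear span of this finite set. If the sets $B(i)$ shrink, so does $G(B)$.

**3. Linear Combinations of Criteria: Bounds on Multipliers.** The first lemma is the construction of Feinberg and Shwartz (1994), supplemented with estimates of sizes.

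**Lemma 3.1.** *Let $s\ge s_0$ and $T=\theta(2s+K+1)$. Let $\mathcal A$ have length at most $s$ and tail $B$. Let $\lambda\in\mathbb R^d$ be such that, for each $g\in G(B)$, either $\lambda\cdot g=0$ or $2^{-s}\le|\lambda\cdot g|\le2^s$. Then $\mathcal A$ contains a regime $\mathcal A^\lambda$ of length $T$ with tail $B^\lambda$ such that:*

*(i) a policy obeying $\mathcal A$ satisfies $\lambda\cdot W(\pi)=h(\lambda)$ if and only if it obeys $\mathcal A^\lambda$;*

*(ii) $\lambda\cdot g=0$ for all $g\in G(B^\lambda)$.*

*Moreover, $h(\lambda)=\max_{u\in U_T}\lambda\cdot u$. Here $U_T$ is the finite set of performance vectors of the Markov policies that obey $\mathcal A$ and coincide with some $\phi\in B$ from epoch $T$ on. Each $u\in U_T$ has size $\preceq s$.*

**Proof.** Let $B_0=B$. For $k=1,\dots,K$, consider the ordinary $\beta_k$-discounted MDP with rewards $\lambda\cdot r_k$ and action sets $B_{k-1}(i)$. Let $B_k(i)$ be the set of actions attaining the maximum in its optimality equation. Put $B^\lambda=B_K$.

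Every $\phi\in B^\lambda$ is optimal in all these MDPs. Hence $\lambda\cdot g_k^\phi(i,a)\le0$ for $a\in B_{k-1}(i)$, with equality exactly when $a\in B_k(i)$. This gives (ii).

Fix $\phi\in B^\lambda$. For $n\ge T$ put $v_n(i)=\sum_k\beta_k^n\,\lambda\cdot V_k^\phi(i)$. For all $n$ put

$$\Delta_n(i,a)=v_n(i)-\sum_k\beta_k^n\,\lambda\cdot r_k(i,a)-\sum_jp_{i,j}(a)v_{n+1}(j),$$

where $v_{T-1},\dots,v_0$ are defined successively by the condition $\min_{a\in A_n(i)}\Delta_n(i,a)=0$.

For $n\ge T$ we have $\Delta_n(i,a)=-\sum_k\beta_k^n\,\lambda\cdot g_k^\phi(i,a)$. This is zero if $a\in B^\lambda(i)$. If $a\in B_{k-1}(i)\setminus B_k(i)$, then (2.3) gives

$$\Delta_n(i,a)\ge\beta_k^n\left(2^{-s}-K2^s2^{-(2s+K+1)}\right)>0.$$

Thus $\Delta_n(i,a)\ge0$ for all $n$ and all $a\in A_n(i)$. Since $v_n\to0$, summation over $n$ yields

$$\lambda\cdot W(\pi)=v_0(1)-E^\pi\sum_{n=0}^\infty\Delta_n(i_n,a_n). \tag{3.1}$$

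So $h(\lambda)=v_0(1)$, and (i) holds with $A_n^\lambda(i)=\{a\in A_n(i)\mid\Delta_n(i,a)=0\}$.

Some Markov policy obeys $\mathcal A^\lambda$ and equals $\phi$ from epoch $T$ on. This proves the formula for $h(\lambda)$. Each vector in $U_T$ has norm at most $2^{s_0}$ and a denominator at most $q^{2T}2^{Ks_0}$. ■

Suppose that $\lambda$ is rational and that $s\ge s_0$ bounds its size and the length of $\mathcal A$. Then Lemma 3.1 applies with some $s'\preceq s$ in place of $s$. Consequently, $\mathcal A^\lambda$ has length $\preceq s$ and $h(\lambda)$ has size $\preceq s$. Each backward step in the proof multiplies a common denominator by at most $q$, so $\Delta_n(i,a)$ has size $\preceq s+n$. We use these facts without further comment.

The next lemma says how small a step must be for $h$ to follow its directional derivative.

**Lemma 3.2.** *Let $s\ge s_0$ bound the length of $\mathcal A$ and the sizes of rational vectors $\mu$ and $z$. Let $h'$ be the support function of $\mathcal A^\mu$. There is $s'\preceq s$ such that*

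$$h(\mu+tz)\le h(\mu)+t\,(h'(z)+2^{-s}),\qquad0<t\le2^{-s'}.$$

**Proof.** Choose $H\preceq s$ with $2d\,2^{s+s_0}\beta_1^H\le2^{-s}$. Let $\pi$ obey $\mathcal A$, and let $\varepsilon$ be the probability that $\pi$ selects an action outside $\mathcal A^\mu$ before epoch $H$. For $\lambda=\mu$ and $n<H$, the positive numbers $\Delta_n(i,a)$ are at least $2^{-s_1}$, where $s_1\preceq s$. By (3.1),

$$\mu\cdot W(\pi)\le h(\mu)-2^{-s_1}\varepsilon.$$

Define $\pi'$ by moving, after each history, the probability that $\pi$ assigns to actions outside $\mathcal A^\mu$ to an action inside $\mathcal A^\mu$. The two processes can be coupled so that they agree until $\pi$ first selects an action outside $\mathcal A^\mu$. Hence, for some $s_2\preceq s$,

$$z\cdot W(\pi)\le z\cdot W(\pi')+2^{s_2}\varepsilon+2^{-s}\le h'(z)+2^{s_2}\varepsilon+2^{-s}.$$

Multiply this inequality by $t\le2^{-s_1-s_2}$, add it to the previous one, and maximize over $\pi$. ■

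For a polyhedron $Q\subseteq\mathbb R^d$ and a tail $B$, define

$$Y_B(Q)=\{(\lambda\cdot g)_{g\in G(B)}\mid\lambda\in Q\}.$$

The dimension of this image, and not that of $Q$, is the parameter of the following induction.

**Lemma 3.3.** *There is an absolute constant $c$ such that $\Lambda=\Gamma^c$ has the following property. Let $s\ge s_0$ bound the length of a regime $\mathcal A$ with tail $B$, the size of a vector $R$, and the sizes of the inequalities defining a nonempty polyhedron $Q\subseteq\mathbb R^d$. Suppose that $Y_B(Q)$ is bounded and has dimension $e$, and that*

$$f(\lambda)=h(\lambda)-\lambda\cdot R$$

*is bounded below on $Q$. Then $f$ attains its minimum on $Q$ at a rational point of size at most $\Lambda^{2e+1}s$.*

**Proof.** We use induction on $e$. The constants hidden in $\preceq$ below depend neither on $e$ nor on $\Lambda$, and $\Lambda$ is chosen at the end. Call a point *short* if it has size at most $\Lambda^{2e+1}s$. Assume that no short point minimizes $f$ on $Q$.

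For $g\in G(B)$ let $Q_g=\{\lambda\in Q\mid\lambda\cdot g=0\}$. Say that $g$ *cuts* $Q$ if $\emptyset\ne Q_g\ne Q$. We first show that there is $\sigma\preceq\Lambda^{2e}s$ such that

$$\inf_{Q_g}f\ \ge\ \inf_Qf+2^{-\sigma}\qquad\text{whenever $g$ cuts $Q$.} \tag{3.2}$$

If $e=0$, no vector cuts $Q$ and there is nothing to show. Otherwise, fix $g$ that cuts $Q$.

*Step 1: a minimizer on $Q_g$.* Since $\dim Y_B(Q_g)\le e-1$, the function $f$ attains its minimum on $Q_g$. Among the minimizers, choose $\lambda$ whose zero set $Z=\{g'\in G(B)\mid\lambda\cdot g'=0\}$ is maximal under inclusion. Let $Q_Z=\bigcap_{g'\in Z}Q_{g'}$ and $e_1=\dim Y_B(Q_Z)\le e-1$.

By induction, $f$ has a minimizer $\mu$ on $Q_Z$ of size at most $s_1=\Lambda^{2e_1+1}s$. It also minimizes $f$ on $Q_g$, so its zero set is exactly $Z$. Lemma 3.1(ii) gives $G(B^\mu)\subseteq Z$.

*Step 2: a direction of descent.* The point $\mu$ is short, so $f(\mu+z_0)<f(\mu)$ for some $z_0\in Q-\mu$. Let $h'$ be the support function of $\mathcal A^\mu$ and put $f'(z)=h'(z)-z\cdot R$. Lemma 3.1(i) implies $f(\mu+z)\ge f(\mu)+f'(z)$ for all $z$. Hence $f'(z_0)<0$.

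Let $C$ be the cone generated by $Q-\mu$. It is defined by the homogeneous parts of those inequalities of $Q$ that are tight at $\mu$. The span of $Y_B(C)$ has dimension $e$. It contains the $e_1$-dimensional span of $Y_B(Q_Z-\mu)$, on which all coordinates indexed by $Z$ vanish. Projecting onto the coordinates indexed by $G(B^\mu)\subseteq Z$, we obtain

$$\dim\operatorname{span}Y_{B^\mu}(C)\le e-e_1. \tag{3.3}$$

Let $C_0=\{z\in C\mid z\cdot g'=0\text{ for all }g'\in G(B^\mu)\}$. We define a polyhedron $Q'\subseteq C$ by cases, using that $f'$ is positively homogeneous.

If $f'$ takes a negative value on $C_0$, let $Q'=C_0\cap[-1,1]^d$. Then $Y_{B^\mu}(Q')$ is a point.

Otherwise $z_0\notin C_0$. Scale $z_0$ by a positive number so that the maximum of $|z_0\cdot g'|$ over $G(B^\mu)$ equals 1, and let $g^*$ attain it. Put

$$Q'=\{z\in C\mid z\cdot g^*=z_0\cdot g^*,\ \ |z\cdot g'|\le1\text{ for all }g'\in G(B^\mu)\}.$$

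This polyhedron is the sum of a polytope and $C_0$. The function $f'$ is Lipschitz and nonnegative on $C_0$, so it is bounded below on $Q'$. The set $Y_{B^\mu}(Q')$ lies in a hyperplane that misses the origin.

In both cases $f'$ is bounded below on $Q'$ and takes a negative value there. In both cases $Y_{B^\mu}(Q')$ is bounded and, by (3.3), has dimension at most $e-e_1-1$. The regime $\mathcal A^\mu$ has length $\preceq s_1$, and the inequalities of $Q'$ have size at most $s$. The induction hypothesis for $\mathcal A^\mu$ and $Q'$ gives $z\in C$ with $f'(z)<0$ and size

$$\preceq\Lambda^{2(e-e_1-1)+1}s_1=\Lambda^{2e}s.$$

*Step 3: the amount of descent.* The negative number $f'(z)$ has size $\preceq\Lambda^{2e}s$. So do the slacks at $\mu$ of the inequalities of $Q$. By Lemma 3.2, there is $t>0$ with $\log_2(1/t)\preceq\Lambda^{2e}s$ such that

$$\mu+tz\in Q\qquad\text{and}\qquad f(\mu+tz)\le f(\mu)+tf'(z)/2.$$

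Since $f(\mu)=\min_{Q_g}f$, this proves (3.2).

*Step 4: reduction to an LP.* There are finitely many short points. We can therefore choose $\lambda^*\in Q$ such that $f(\lambda^*)\le\inf_Qf+2^{-\sigma-1}$ and $f(\lambda^*)$ is smaller than the value of $f$ at every short point of $Q$.

We claim that, for some $\sigma'$ with $s\le\sigma'\preceq\Lambda^{2e}s$, every nonzero number $\lambda^*\cdot g$, $g\in G(B)$, has absolute value at least $2^{-\sigma'}$. If $Q_g=Q$, the number is zero. If $Q_g=\emptyset$, the claim follows from (LP1). If $g$ cuts $Q$, then (3.2) and the Lipschitz constant $d\,2^{s+1}$ of $f$ show that $\lambda^*$ is at distance at least $2^{-\sigma-s-2}/d$ from $Q_g$. The claim then follows from (LP2). By (LP1), we may also assume that $|\lambda\cdot g|\le2^{\sigma'}$ for all $\lambda\in Q$ and $g\in G(B)$.

Obtain $Q^*$ from $Q$ by adding, for each $g\in G(B)$, whichever of the conditions

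$$\lambda\cdot g=0,\qquad\lambda\cdot g\ge2^{-\sigma'},\qquad\lambda\cdot g\le-2^{-\sigma'}$$

holds at $\lambda^*$. Lemma 3.1 applies, with the same $T$, at every point of $Q^*$. So minimizing $f$ on $Q^*$ amounts to the LP

$$\min\{y\mid\lambda\in Q^*,\ \ y\ge\lambda\cdot(u-R)\text{ for all }u\in U_T\}.$$

By (LP1), this LP has an optimal solution $\lambda$ of size $\preceq\Lambda^{2e}s$, and $f(\lambda)\le f(\lambda^*)$. Choose $\Lambda$ at least as large as the factor hidden in this last estimate. Then $\lambda$ is short, which contradicts the choice of $\lambda^*$. ■

The following corollary shows that a large multiplier is needed only when it reduces $D(B)$ substantially.

**Corollary 3.4.** *Under the assumptions of Lemma 3.3, $f$ has a minimizer $\lambda$ on $Q$ of size at most $\Lambda^{2(D(B)-D(B^\lambda))+1}s$.*

**Proof.** Take a minimizer with a maximal zero set $Z$, and let $Q_Z$ be the set of points of $Q$ orthogonal to $Z$. Lemma 3.3, applied to $Q_Z$, gives a minimizer $\lambda$. Its zero set is $Z$, so $G(B^\lambda)\subseteq Z$. Therefore

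$$\dim Y_B(Q_Z)\le D(B)-\dim\operatorname{span}Z\le D(B)-D(B^\lambda).\qquad■$$

**4. Constrained Weighted Discounted MDPs: Optimal Policies.** A *system* consists of a regime $\mathcal A$, a set $J\subseteq\{0,\dots,M\}$, and a nonempty polytope $S\subseteq\mathbb R^J$. Its *solutions* are the policies that obey $\mathcal A$ and satisfy $W_J(\pi)\in S$, where $W_J=(W_m)_{m\in J}$. The system has size at most $s$ if $s\ge s_0$ bounds the length of $\mathcal A$ and the sizes of the vertices of $S$. Thus (2.2) is a system of size at most $s_0$.

We regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^d$ and put

$$F(\lambda)=h(\lambda)-\min_{y\in S}\lambda\cdot y.$$

By the separation theorem, the system has a solution if and only if $F\ge0$ on $\mathbb R^J$.

The vectors $\lambda$ for which a given vertex $R$ of $S$ attains the minimum form a cone with inequalities of size $\preceq s$. On this cone $F(\lambda)=h(\lambda)-\lambda\cdot R$. Let $J\ne\emptyset$, and apply Corollary 3.4 to the intersections of these cones with the facets of the cube $[-1,1]^J$. It follows that $F$ attains its minimum over $\{\lambda\in\mathbb R^J\mid\|\lambda\|=1\}$ at a point $\lambda$ of size

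$$\preceq\Lambda^{2(D(B)-D(B^\lambda))+1}s. \tag{4.1}$$

The next proof passes to successive faces, as in Borwein and Wolkowicz (1981) and Feinberg and Shwartz (1995). Estimate (4.1) controls the total cost of these steps.

**Lemma 4.1.** *For systems of size at most $s$, the following statements hold with $s^*=\Gamma^{cd}s$, where $c$ is an absolute constant.*

*(i) If a system has no solution, then $W_J(\pi)$ is at distance at least $2^{-s^*}$ from $S$ for every $\pi$ obeying $\mathcal A$.*

*(ii) If a system has a solution, then it has the same solutions as some system of size at most $s^*$, with an index set $J'\subseteq J$, whose function $F$ satisfies*

$$F(\lambda)\ge2^{-s^*}\|\lambda\|,\qquad\lambda\in\mathbb R^{J'}. \tag{4.2}$$

**Proof.** If $J=\emptyset$, there is nothing to prove. Otherwise take $\lambda$ as in (4.1). The number $F(\lambda)$ has size $\preceq\Lambda^{2d+1}s$.

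If there is no solution, then $F(\lambda)<0$, and (i) follows from $\lambda\cdot(W(\pi)-y)\le F(\lambda)$ for $y\in S$. If $F(\lambda)>0$, the system itself satisfies (4.2).

Let $F(\lambda)=0$, and let $S^\lambda$ be the face of $S$ on which $\lambda\cdot y$ is minimal. Every solution satisfies

$$h(\lambda)\ge\lambda\cdot W(\pi)\ge\min_{y\in S}\lambda\cdot y=h(\lambda).$$

So it obeys $\mathcal A^\lambda$ and has $W_J(\pi)\in S^\lambda$. Choose $m$ with $\lambda_m\ne0$. Form a new system from $\mathcal A^\lambda$, the set $J\setminus\{m\}$, and the projection of $S^\lambda$ onto $\mathbb R^{J\setminus\{m\}}$. It has the same solutions. Indeed, the equation $\lambda\cdot y=h(\lambda)$ determines the deleted coordinate, and it holds both on $S^\lambda$ and for all performance vectors of $\mathcal A^\lambda$.

The sizes of the vertices do not increase, so the new system has size bounded as in (4.1). We repeat this step as long as it applies. There are at most $d$ steps, and the decreases of $D(B)$ add up to at most $d$. Hence the size is multiplied by at most $\Gamma^{O(d)}$ in total. The last system has either an empty index set or a positive minimum of $F$ on the unit sphere, and so it satisfies (4.2). ■

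**Lemma 4.2.** *If a system of size at most $s$ has a solution and $m\notin J$, then the maximum of $W_m$ over its solutions is a rational number of size at most $\Gamma^{O(d)}s$.*

**Proof.** Replace the system by the one in Lemma 4.1(ii), and let $\mathbf e_m$ be the $m$th unit vector. The set of performance vectors and the polytope are convex and compact. By the minimax theorem, the required maximum equals

$$\max_{\pi,\,y\in S}\ \inf_{\lambda\in\mathbb R^{J'}}\big[W_m(\pi)+\lambda\cdot(W(\pi)-y)\big]=\inf_{\lambda\in\mathbb R^{J'}}F(\mathbf e_m+\lambda).$$

We have $F(\mathbf e_m)\le2^{s_0}$, while (4.2) gives $F(\mathbf e_m+\lambda)\ge2^{-s^*}\|\lambda\|-2^{s_0}$. So the infimum may be restricted to the cube $\|\lambda\|\le2^{s^*+s_0+1}$. Split this cube by the cones described above and apply Lemma 3.3. The infimum is attained at a point of size $\preceq\Lambda^{2d+1}s^*$, and the value of $F$ there satisfies a bound of the same form. ■

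**Theorem 4.3.** *There is an absolute integer constant $c$ such that the following holds with*

$$T=\Gamma^{cd}(N+b).$$

*If problem (2.1, 2.2) is feasible, there are nonempty sets $B^*(i)\subseteq A(i)$ such that:*

*(i) every optimal policy satisfies $a_n\in B^*(i_n)$ a.s. for all $n\ge T$;*

*(ii) for every deterministic $\phi\in B^*$, some optimal randomized Markov policy coincides with $\phi$ from epoch $T$ on.*

**Proof.** By Lemma 4.2, the optimal value $v^*$ has size at most $\Gamma^{O(d)}s_0$. The optimal policies are the solutions of the system $W(\pi)\in\{v^*\}\times P$. Apply Lemma 4.1(ii) to it. We obtain a regime $\mathcal A^*$ with tail $B^*$, an index set $J'$, a polytope $S$, and a number $s^*\le\Gamma^{O(d)}(N+b)$. Choose $c$ so that $T\ge s^*$ and $2d\,2^{s_0}\beta_1^T\le2^{-s^*}$. Then (i) holds.

Fix $\phi\in B^*$. Let $U$ be the set of performance vectors of the policies that obey $\mathcal A^*$ and follow $\phi$ from epoch $T$ on. It is convex and compact. Switching a policy to $\phi$ at epoch $T$ changes $\lambda\cdot W$ by at most $2^{-s^*}\|\lambda\|$. Hence (4.2) gives

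$$\max_{u\in U}\lambda\cdot u\ \ge\ \min_{y\in S}\lambda\cdot y,\qquad\lambda\in\mathbb R^{J'}.$$

By the separation theorem, some $u\in U$ has $u_{J'}\in S$. The corresponding policy is optimal, and by (2.4) it can be taken randomized Markov. ■

**Theorem 4.4.** *There is an algorithm with running time $\Gamma^{O(d)}L^{O(1)}$ that either reports that problem (2.1, 2.2) is infeasible or computes the optimal value and an optimal randomized Markov policy. This policy is deterministic from the epoch $T$ of Theorem 4.3 on. Summed over all epochs and states, it uses at most $M$ actions beyond one for each epoch and state.*

**Proof.** *Testing a system.* Consider a system of size at most $s$ whose polytope is given by inequalities, and let $s^*$ be as in Lemma 4.1. Discarding the rewards from epoch $H=\theta(s^*+s_0+2)$ on changes $W$ by at most $2^{-s^*}/4$. Minimizing the distance between the truncated vector $W_J$ and $S$ is an LP in $y\in S$ and the variables $x_n(i,a)$, $n<H$, $a\in A_n(i)$, subject to (2.4). By Lemma 4.1(i), the system has a solution if and only if this minimum is at most $2^{-s^*}/2$. The LP is solvable in time polynomial in its length. In particular, we can test (2.2).

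*Computing a maximum.* Let $m\notin J$. We add the condition $t\le W_m\le2^{s_0}$ and bisect on $t$. By Lemma 4.2, after $\Gamma^{O(d)}s$ tests the maximum of $W_m$ can be recovered exactly by continued fractions; see Schrijver (1986, Chapter 6). All the tested systems have size at most $\Gamma^{O(d)}s$. In particular, we can compute $v^*$.

*Finding the tail.* Let $\hat B(i)$ be the set of actions that some optimal policy uses in state $i$, with positive probability, at some epoch $n\ge T$. To decide whether $a\in\hat B(i)$, add to $A(i)$ a copy $a'$ of $a$. Consider the regime that, in state $i$, forbids $a'$ before epoch $T$ and forbids $a$ from epoch $T$ on. Add one criterion, with discount factor $\beta_1$, that pays 1 for each use of $a'$. Compute its maximum in this regime subject to $W(\pi)\in\{v^*\}\times P$. The maximum is positive if and only if $a\in\hat B(i)$. In this computation $d$ increases by one and the system has size at most $\Gamma^{O(d)}(N+b)$.

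Choose $\phi(i)\in\hat B(i)$ if this set is nonempty, and choose $\phi(i)$ arbitrarily otherwise. By Theorem 4.3(i), $\hat B(i)\subseteq B^*(i)$. So some $\psi\in B^*$ agrees with $\phi$ wherever $\hat B(i)\ne\emptyset$. By Theorem 4.3(ii), some optimal policy follows $\psi$ from epoch $T$ on. By the definition of $\hat B$, from that epoch on it a.s. visits only states with $\hat B(i)\neq\emptyset$. It therefore remains optimal when $\psi$ is replaced by $\phi$.

*Finding the policy.* For policies that follow $\phi$ from epoch $T$ on,

$$W=\sum_k\sum_{n<T}\sum_{i,a}\beta_k^n\,r_k(i,a)\,x_n(i,a)+\sum_k\beta_k^T\sum_{i,a,j}p_{i,j}(a)V_k^\phi(j)\,x_{T-1}(i,a).$$

With this expression, (2.1), (2.2), and (2.4) form a finite LP with value $v^*$. We solve it, replace (2.2) by $M$ equations fixing $W_1,\dots,W_M$ at the values found, and compute an optimal vertex of the new LP. If a pair $(n,i)$ has probability zero at this vertex, its equation in (2.4) involves no positive variable. So the number of positive variables is at most $M$ plus the number of pairs $(n,i)$ with positive probability. Selecting one arbitrary action at each remaining pair gives the required policy.

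The number of LPs solved and the length of each are at most $\Gamma^{O(d)}L^{O(1)}$. ■

**Corollary 4.5.** *Fix rational discount factors in $]0,1[$. An optimal policy for a feasible problem (2.1, 2.2) can be computed:*

*(i) in time $L^{O(M+1)}$;*

*(ii) in time $(M+2)^{O(M+1)}L^{O(1)}$, if the transition probabilities have a fixed common denominator;*

*(iii) in polynomial time for any number of constraints, if all criteria are rational linear combinations of $K$ expected discounted rewards, one for each discount factor.*

**Proof.** Here $\theta$ and $K$ are constants. In (i), $\Gamma=O(L^2)$. In (ii), $\Gamma=O(M+1)$. In (iii), take these $K$ rewards as $W_1,\dots,W_K$, let the constraints define $P$, and apply (i) with $M=K$. ■

Case (iii) is the form in which the weighted problem is stated in Section 2 of Feinberg (2000).

**5. Lower Bounds.** Fix rational numbers $1>\alpha>\beta>0$. The constraints will use only the discount factor $\alpha$, and the objective will use only $\beta$. Put $\rho=\beta/\alpha$ and $\eta=(1-\beta)(1-\rho)/2$. Let $M\ge1$, and let $\kappa\ge2$ be an integer so large that

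$$\rho^{\kappa(\kappa-1)}<(1-\alpha)(1-\rho)/2. \tag{5.1}$$

Let $\mathcal C$ be an MDP with marked states $y_0,y_1$ and a terminal reward function $v$ such that $\|v\|<\eta/2$.

We build an MDP with an initial state, an absorbing state, and $M$ components. Component $M$ is $\mathcal C$, and all actions of $\mathcal C$ are called waiting actions. Each component $j<M$ has two states, *live* and *dead*, and one waiting action. Under this action, the live state remains live with probability $\alpha^{\kappa-1}$ and otherwise becomes dead. The dead state remains dead. Every state of every component also has an action *stop*, which leads to the absorbing state.

The initial state has actions 0 and 1. Action $\iota$ leads to each component with probability $1/M$. It enters component $M$ at $y_\iota$ and the other components at their live states.

Let $\tau\le\infty$ be the number of waiting steps, and let $i^*$ be the state in which the process is stopped. Let $E_j$ denote expectation conditional on entering component $j$. With $\alpha^\infty=\beta^\infty=0$, put

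$$X_j=E_j\alpha^\tau,\qquad X_j^*=E_j\alpha^\tau\mathbf 1\{i^*\text{ is live}\}\quad(1\le j<M),\qquad X_0^*=\alpha^\kappa.$$

Consider the problem

$$\min\ \Phi=\sum_{j=1}^ME_j\beta^\tau-E_M\beta^\tau v(i^*)\qquad\text{subject to}\qquad X_j\ge X_{j-1}^*,\quad j=1,\dots,M. \tag{5.2}$$

It has the form (2.1, 2.2) with objective $-\Phi$. For example, $X_j$ is the $\alpha$-discounted reward that pays $M/\alpha$ for stopping in component $j$. The policy with $\tau\equiv1$ satisfies every constraint with slack at least $\alpha-\alpha^2$.

**Lemma 5.1.** *A policy is optimal for (5.2) if and only if $\tau=\kappa^j$ a.s. in each component $j$ and the policy maximizes $E_Mv(i^*)$ among policies with this property.*

**Proof.** Put $T_j=\kappa^j$ and

$$\lambda_j=\frac{1-\beta}{1-\alpha}\cdot\frac{1+\rho}2\,\rho^{T_j-1}.$$

Up to a constant, the Lagrangian $\Phi-\sum_j\lambda_j(X_j-X_{j-1}^*)$ equals $\sum_jE_jc_j(\tau,i^*)$. Here $c_j(\infty,\cdot)=0$ and

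$$c_j(n,i)=\beta^n-\lambda_j\alpha^n+\begin{cases}\lambda_{j+1}\alpha^n\mathbf 1\{i\text{ is live}\},&j<M;\\-\beta^nv(i),&j=M.\end{cases}$$

After $n$ waiting steps, one more changes the first two terms by

$$\delta_j(n)=(1-\alpha)\lambda_j\alpha^n-(1-\beta)\beta^n=(1-\beta)\beta^n\left[\frac{1+\rho}2\rho^{T_j-1-n}-1\right].$$

Thus $\delta_j(n)\le-\eta\beta^n$ for $n<T_j$, and $\delta_j(n)\ge\eta\beta^n$ for $n\ge T_j$. For $j<M$ and $n\ge T_j$, (5.1) also gives

$$\delta_j(n)\ge(1-\alpha)\lambda_j\alpha^n\,\frac{1-\rho}{1+\rho}>\lambda_{j+1}\alpha^n.$$

The expected change in the third term lies in $[-\lambda_{j+1}\alpha^n,0]$ if $j<M$. It has absolute value less than $\eta\beta^n$ if $j=M$. So, for every state and waiting action, the expected change in $c_j$ is negative for $n<T_j$ and positive for $n\ge T_j$.

Since $c_j(n,\cdot)\to0$ geometrically, $E_jc_j(\tau,i^*)$ equals its initial value plus the expected sum of these changes over $n<\tau$. Unless $\tau=T_j$ a.s., the Lagrangian is strictly decreased by postponing all earlier stops to $T_j$ and stopping there. Hence the minimizers of the Lagrangian are exactly the policies described in the lemma.

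These policies have $X_j=\alpha^{T_j}$ and $X_j^*=\alpha^{\kappa T_j}=\alpha^{T_{j+1}}$, so they satisfy all constraints with equality. For every feasible policy, $\Phi$ is at least the Lagrangian. The lemma follows. ■

**Theorem 5.2.** *For every $M\ge1$ and every $\kappa\ge2$ satisfying (5.1), there is a strictly feasible problem of the form (5.2), with $2M+1$ states and $\ell,b=O(\kappa+\log M)$, in which no optimal policy is stationary from epoch $\kappa^M$ on.*

**Proof.** Let $\mathcal C$ have one state and one action, and let $v=0$. By Lemma 5.1, every optimal policy waits in this state at epoch $\kappa^M$ and stops in it at epoch $\kappa^M+1$. ■

For $\kappa\ge M$, Theorem 4.3 gives the upper bound $\kappa^{O(M)}$ for these problems.

A long policy might still have a short description that is easy to compute. To exclude this, we let backward induction simulate a Turing machine. This idea, and the use of a common offset to represent subtraction, come from Balaji et al. (2019). The coding of a tape by two numbers is as in Siegelmann and Sontag (1995). We need a version in which the MDP does not depend on the input, so we give the proof.

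**Lemma 5.3.** *For every deterministic one-tape Turing machine there is an MDP $\mathcal C$ with rational transition probabilities and states $y_0,y_1$ that has the following property. From an input of length $\nu$ one can compute, in time $O(\nu^2)$, a terminal reward $v$ of size $O(\nu)$ with $\|v\|<\eta/2$. If the machine halts within $t$ steps, then the maximal expected terminal reward after $t$ steps is strictly larger from $y_1$ than from $y_0$ when the machine accepts, and strictly smaller when it rejects.*

**Proof.** Let the tape symbols be $0,\dots,r$, where 0 is the blank, and let halting configurations repeat forever. Code a sequence $u_0u_1\dots$ by the number $\sum_nu_n(4r+1)^{-n}\in[u_0,u_0+1/4]$.

Code a configuration by a vector $x$. For each control state $\omega$, the coordinate $x_\omega$ is its indicator. The coordinate $x_{\leftarrow}$ codes the tape to the left of the head, read outward, and $x_{\rightarrow}$ codes the rest of the tape. Since $\sum_\omega x_\omega=1$, every affine function of a configuration can be written as a linear one.

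A *case* is a triple $a=(\omega,u,w)$ consisting of a control state and two symbols. The *true* case of a configuration consists of its control state and the leading symbols of its two sequences. Removing or adding a known leading symbol is an affine operation. So for each $a$ there is a rational linear map $F_a$ that produces the next configuration whenever $a$ is true. Put

$$\xi_a(x)=x_\omega+(2ux_{\leftarrow}-u^2)+(2wx_{\rightarrow}-w^2).$$

We have $2uy-u^2=y^2-(y-u)^2$. If $y$ codes a sequence, then $(y-u)^2\le1/16$ for its leading symbol $u$, and $(y-u)^2\ge9/16$ for any other symbol. So $\xi_a(x)$ is larger for the true case than for any other case by at least $1/2$. Configurations form a bounded set. Hence there is an integer $C_1$ such that, for each configuration, each coordinate $j$, and each sign, the true case maximizes

$$C_1\xi_a(x)\pm(F_ax)_j. \tag{5.3}$$

The states of $\mathcal C$ are the pairs $(j,\pm)$, and its actions are the cases. Let the integer $C_2$ bound the sum of the absolute values of the coefficients in each linear form (5.3). Write (5.3) as $\sum_{j'}\gamma_{j'}x_{j'}$. Action $a$ moves the process from $(j,\pm)$ to $(j',\operatorname{sign}\gamma_{j'})$ with probability $|\gamma_{j'}|/C_2$. The remaining probability is split equally between $(\leftarrow,+)$ and $(\leftarrow,-)$.

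Let $x^t$ be the configuration after $t$ steps, and let $a^t$ be its true case. Put $v(j,\pm)=\pm\varepsilon x_j^0$ with $\varepsilon=\eta/(2r+2)$. Let $v_t$ be the maximal expected terminal reward after $t$ steps. We claim that

$$v_t(j,\pm)=o_t\pm\varepsilon C_2^{-t}x_j^t$$

for numbers $o_t$ that do not depend on the state. This holds for $t=0$. If it holds for $t$, the optimality equation gives

$$v_{t+1}(j,\pm)=o_t+\varepsilon C_2^{-t-1}\max_a\left[C_1\xi_a(x^t)\pm(F_ax^t)_j\right]=o_t+\varepsilon C_2^{-t-1}\left[C_1\xi_{a^t}(x^t)\pm x_j^{t+1}\right],$$

which is the claim for $t+1$. It remains to take $y_1=(\text{accept},+)$ and $y_0=(\text{reject},+)$. ■

**Theorem 5.4.** *Fix rational numbers $1>\alpha>\beta>0$ and an integer $c\ge2$. Consider strictly feasible problems with a $\beta$-discounted objective and $M=2c+3$ constraints, all $\alpha$-discounted. No deterministic multitape Turing machine finds in time $O(L^c)$, for every such problem, an action that some optimal policy selects with positive probability at epoch 0.*

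**Proof.** By the time hierarchy theorem, some language is decidable on a multitape machine in time $O(\nu^{c+1})$ but not in time $O(\nu^c)$. By the standard quadratic simulation, a one-tape machine decides it in time $O(\nu^{2c+2})$; see Hopcroft and Ullman (1979, Chapter 12) for both facts. For large $\nu$, this time is at most $\nu^M$.

Given an input of large length $\nu$, take $\mathcal C$ and $v$ from Lemma 5.3 and form problem (5.2) with $\kappa=\nu$. This problem is described by a bounded number of rational numbers of size $O(\nu)$. So $L=O(\nu)$, and the problem can be written down in time $O(\nu^2)$.

By Lemmas 5.1 and 5.3, every optimal policy selects action 1 at epoch 0 if the input is accepted, and action 0 otherwise. An algorithm with running time $O(L^c)$ would therefore decide the language in time $O(\nu^c)$, which is impossible. ■

Corollary 4.5(i) and Theorem 5.4 show that, for any fixed set of at least two rational discount factors in $]0,1[$, the best exponent of $L$ for exact optimization is of order $M$. The lower bounds concern fixed discount factors. They do not show that the factors $d^{O(d)}$ and $\theta^{O(d)}$ in Theorem 4.4 are necessary.
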